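# Bounds of Spearman's Footrule in the Presence of Unlocated Errors, with a Computational Threshold for Independence Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Adams and Bodenham showed that the exact bounds of Spearman's footrule between two $n$-dimensional vectors without ties are computable in polynomial time when entries are missing. We ask how far this extends when up to $m$ pairs are unreliable but their positions are unknown. Both bounds can then be approximated in polynomial time with additive error $O(m^2+n)$. For the lower bound this is essentially best possible: for every $\kappa\in(1/2,1]$ and $\varepsilon>0$, achieving error $n^{2\kappa-\varepsilon}$ on inputs with $m\le n^\kappa$ is NP-hard.

As an application, we show that the largest possible $p$-value of the two-sided footrule test has a computational threshold at $m=n^{3/4}$. It is computable in polynomial time with vanishing error when $m=o(n^{3/4})$. For $\kappa>3/4$ and $m\le n^\kappa$, it is NP-hard to tell whether it equals $1$ or is at most $\exp(-n^{4\kappa-3-\varepsilon})$. The hardness results concern worst-case inputs and all arise from the lower bound.

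## 1 Introduction

Spearman's footrule measures the disagreement between two vectors $X,Y\in\mathbb R^n$ by adding up the absolute differences of their ranks. Zeng, Adams and Bodenham [14] found its smallest and largest values over all imputations of missing entries, in time $O(n^2)$ and $O(n^3)$ respectively. Their test rejects independence only if every imputation is significant, so it needs no assumption about why values are missing.

Their algorithms do need to know *which* values are missing. This information is lost when a data set is released with unflagged imputations, or contains recording errors. The principle of [14] still applies, because one can ask for a result that stays significant however $m$ of the pairs are changed. The same computation decides whether a significant result would survive every pattern of $m$ incomplete pairs.

There are two immediate approaches. One runs the algorithms of [14] on all $\binom nm$ patterns. The other uses the fact that one pair moves the footrule by at most $2n$. The null standard deviation has order $n^{3/2}$, so the second approach gives an accurate $p$-value when $m=o(\sqrt n)$. We show that polynomial time reaches $m=o(n^{3/4})$, and that the exponent $3/4$ cannot be improved unless P = NP.

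### 1.1 Contributions

Our main result is Theorem 2.5. It shows that the lower bound, which is the cheaper of the two bounds in [14], is NP-hard to compute when the positions are unknown. It remains hard up to an additive error of almost $m^2$. Theorems 2.3 and 2.6 give algorithms with error $O(m^2+n)$ for both bounds.

Theorem 3.1 turns these results into the threshold for the $p$-value. Under the Exponential Time Hypothesis, it locates the threshold up to a power of $\log n$. Corollary 3.2 returns to ordinary missing data. It shows that the least number of missing pairs that can overturn the test of [14] is NP-hard to approximate within $n^{1-\varepsilon}$.

We do not determine the complexity of the exact upper bound, and we make no hardness claim for data drawn from a fixed distribution.

### 1.2 Error model

We observe complete vectors $X,Y$ and are given an integer $0\le m<n$. The true data agree with the observed data outside an unknown set of at most $m$ indices. On that set, either or both entries of a pair may be wrong in an arbitrary way. As in [14], no vector contains ties.

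### 1.3 Related work

The closest work is [14], which builds on an inequality of Papaioannou and Loukas [11]. Brandenburg, Gleißner and Hofmeier [2] proved that the smallest footrule between a total order and a linear extension of a partial order is NP-hard to compute. Durand [5] proved hardness for two extensions of footrule aggregation. In our problem the input is just two total orders and an integer.

Bounds under corrupted data go back to Horowitz and Manski [6]. The number of observations needed to overturn a conclusion is studied as the fragility index in [13], and through influence approximations by Broderick, Giordano and Meager [3]. For least squares, Moitra and Rohatgi [10] compute a fractional version of this number in polynomial time in every fixed dimension, and prove hardness as the dimension grows. For the footrule, two variables already suffice for hardness. We are not aware of earlier hardness results or $O(m^2+n)$ guarantees for this problem.

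Three ingredients are borrowed. The rounding in Theorem 2.3 is Knuth's two-way rounding [9]. Theorem 2.6 uses a linearisation in the spirit of [3]. Probing large vertex gadgets with a few long intervals is an idea from the hardness proof for maximum cut on interval graphs [1].

## 2 Bounds of Spearman's Footrule in the Presence of Unlocated Errors

### 2.1 Notation and definitions

Let $[n]=\{1,\dots,n\}$, and let $I(\cdot)$ denote an indicator. We identify the index $i$ with the point $(X(i),Y(i))$. Its ranks are $R_i$ and $S_i$, and its *displacement* is $d_i=R_i-S_i$. Spearman's footrule is $D(X,Y)=\sum_i|d_i|$.

We write $i\prec j$, and say that $i$ *precedes* $j$, if $X(i)<X(j)$ and $Y(i)>Y(j)$. This relation is transitive. If only the points of $K\subset[n]$ are kept and ranked again, the displacement of $i\in K$ becomes
$$d_i(K)=\#\{j\in K:j\prec i\}-\#\{j\in K:i\prec j\}.$$
We put $D(K)=\sum_{i\in K}|d_i(K)|$.

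**Definition 2.1.** The bounds $D_m^-$ and $D_m^+$ are the minimum and maximum of $D(X_*,Y_*)$ over all vectors $X_*,Y_*$ without ties that agree with $X,Y$ outside some set of at most $m$ indices.

Fix $K$ with $|K|=n-m$, and impute the other pairs freely. The minimum footrule is $D(K)$, by [11] and [14, Proposition 2.9]. By [14, Theorem 2.20], the maximum is attained by giving $r$ imputed pairs the ranks $(1,n),(2,n-1),\dots$ and the other $m-r$ the ranks $(n,1),(n-1,2),\dots$, for some $r$. Optimising over $K$ gives the following formulas.

**Proposition 2.2** ([11, 14]). *Let $\gamma_r=\sum_{i=1}^r|n+1-2i|+\sum_{i=1}^{m-r}|n+1-2i|$. Then*
$$D_m^-=\min_{|K|=n-m}D(K),\qquad D_m^+=\max_{0\le r\le m}\ \max_{|K|=n-m}\Big\{\gamma_r+\sum_{i\in K}|d_i(K)+2r-m|\Big\}.$$

Let $\mathcal W=\{w\in[0,1]^n:\sum_iw_i=m\}$, and for $w\in\mathcal W$ define
$$\ell_i(w)=\sum_{j:R_j\le R_i}w_j-\sum_{j:S_j\le S_i}w_j .$$
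Then $|\ell_i(w)|\le m$. If $w$ is the indicator vector of $[n]\setminus K$, then $d_i(K)=d_i-\ell_i(w)$ for $i\in K$.

All proofs are in the Supplementary Material.

### 2.2 Lower Bound of Spearman's Footrule

#### 2.2.1 An approximation algorithm

Consider the convex, piecewise linear function
$$\Psi(w)=\sum_{i=1}^n|d_i-\ell_i(w)|-\sum_{i=1}^nw_i|d_i|.$$

**Theorem 2.3.** *The number $\widehat D_m^-=\min_{w\in\mathcal W}\Psi(w)-m^2$ satisfies*
$$D_m^--2m^2-2n\le\widehat D_m^-\le D_m^-.$$

**Remark 1.** Computing $\widehat D_m^-$ requires one linear program with $O(n)$ variables and constraints, and so takes polynomial time.

#### 2.2.2 The error cannot be substantially reduced

Let $\operatorname{ind}(G)$ be the largest size of an independent set in a graph $G$. The next result encodes this number in the position of $D_m^-$ relative to $n^2/3$, the asymptotic null mean of the footrule.

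**Proposition 2.4.** *There is an absolute integer constant $C_0$ with the following property. Suppose we are given a graph $G$ with $\nu$ vertices and at least one edge, an integer $q\in[\nu]$, and positive integers $t,h$ such that*
$$C_0\nu^{16}t\le h\le t^2.$$
*Then in time polynomial in $h$ we can construct $X,Y,m$ with $2h\le n\le3h$, $m\le C_0\nu^{16}t$ and $D_m^+\ge n^2/3$, such that*
$$\operatorname{ind}(G)\ge q\ \Longrightarrow\ D_m^-\le n^2/3-t^2,\qquad \operatorname{ind}(G)<q\ \Longrightarrow\ D_m^-\ge n^2/3+t^2.$$

The construction rests on one observation. Take a long increasing run of points near the diagonal of the scatter plot. If $a$ kept points lie to its upper left and $b$ to its lower right, every point of the run has displacement $a-b$. The run therefore acts as a penalty enforcing a linear equation on the deletions.

We use such equations to make the deletions in two large families of points periodic, with one period encoding a set of vertices. A third, much smaller family inspects one edge in each period. The remaining points raise the footrule to $n^2/3$ without being worth deleting themselves.

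**Theorem 2.5.** *Let $1/2<\kappa\le1$ and $\varepsilon>0$. It is NP-hard to approximate $D_m^-$ within additive error $n^{2\kappa-\varepsilon}$ on inputs with $m\le n^\kappa$. In particular, computing $D_m^-$ is NP-hard.*

On these inputs Theorem 2.3 has error at most $4n^{2\kappa}$. The best exponent achievable in polynomial time is therefore $2\kappa$, unless P = NP.

### 2.3 Upper Bound of Spearman's Footrule

For the upper bound, the signs of the displacements can be fixed before the deleted set is chosen. For $0\le r\le m$, let $\theta_i^{(r)}=1$ if $d_i+2r-m\ge0$, and $\theta_i^{(r)}=-1$ otherwise. Define the affine function
$$A_r(w)=\sum_{i=1}^n\theta_i^{(r)}\{d_i+2r-m-\ell_i(w)\}-\sum_{i=1}^nw_i|d_i+2r-m|.$$

**Theorem 2.6.** *The number $\widehat D_m^+=m^2+\max_r\{\gamma_r+\max_{w\in\mathcal W}A_r(w)\}$ satisfies*
$$D_m^+\le\widehat D_m^+\le D_m^++2m^2.$$

**Remark 2.** The coefficients of $A_r$ are found by cumulative sums, and $A_r$ is maximised by selecting its $m$ largest coefficients. The total cost is $O((m+1)n\log n)$.

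## 3 Independence Testing with Unlocated Errors

### 3.1 Bounds of $p$-values

Under independence, the footrule is asymptotically normal with mean $n^2/3$ and variance $\sigma_n^2=2n^3/45$ [4]. Let $\Phi$ be the standard normal distribution function. Following [14, Proposition 3.1], the largest possible two-sided $p$-value is
$$p_m=2\Phi\Big(-\frac{\max\{0,\ D_m^--n^2/3,\ n^2/3-D_m^+\}}{\sigma_n}\Big).$$
Let $\widehat p_m$ be the same expression with $\widehat D_m^\pm$ in place of $D_m^\pm$. It is computable in polynomial time.

**Theorem 3.1.**

*(i) For all inputs, $p_m\le\widehat p_m\le p_m+8(m^2+n)n^{-3/2}$. In particular, $\widehat p_m-p_m\to0$ uniformly over the data when $m=o(n^{3/4})$.*

*(ii) Let $3/4<\kappa\le1$ and $\varepsilon>0$. On inputs with $m\le n^\kappa$, it is NP-hard to distinguish $p_m=1$ from $p_m\le\exp(-n^{4\kappa-3-\varepsilon})$. For an absolute constant $C$, polynomial time suffices to distinguish $p_m=1$ from $p_m<\exp(-Cn^{4\kappa-3})$.*

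*(iii) Under the Exponential Time Hypothesis, no polynomial-time algorithm approximates $p_m$ within $1/3$ on all inputs with $m\le n^{3/4}(\log n)^{35}$.*

In the model of Section 1.2, $\widehat p_m$ is at least the $p$-value of the true data. Rejecting when $\widehat p_m\le\alpha$ therefore has Type I error no larger than the test on the true data, for every $m$. What is lost beyond $n^{3/4}$ is the guarantee of [14] that no significant result is given away by loose bounds.

### 3.2 Additional results

Suppose now that the data are correct, but that at most $m$ pairs become incomplete. Each missingness pattern gives an interval of possible footrule values that contains $D(X,Y)$, and these intervals have union $[D_m^-,D_m^+]$. So $p_m$ is the largest upper $p$-value bound that the method of [14] can report over all such patterns. Consequently
$$m^*_\alpha=\min\{m:p_m>\alpha\}$$
is the least number of incomplete pairs that can prevent rejection at level $\alpha$.

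**Corollary 3.2.** *For fixed $\alpha\in(0,1)$ and $\varepsilon>0$, it is NP-hard to approximate $m_\alpha^*$ within additive error $n^{1-\varepsilon}$.*

---

# Supplementary Material

## A Two preliminary lemmas

**Lemma A.1.** *For any $K$ and signs $\theta_i\in\{-1,1\}$,*
$$\sum_{i\in K}\theta_id_i(K)=\sum_{i,j\in K:\ i\prec j}(\theta_j-\theta_i).\tag{1}$$
*Call a point red if $\theta_i=-1$ and blue if $\theta_i=1$, and suppose that no blue point precedes a red point. Let $\chi(K)$ be the number of pairs in $K$ in which a red point precedes a blue point. Then*
$$\tfrac12D(K)=\chi(K)+E(K),\qquad E(K)=\sum_{i\in K}\big(-\theta_id_i(K)\big)_+.\tag{2}$$

*Proof.* A pair $i\prec j$ contributes $1$ to $d_j(K)$ and $-1$ to $d_i(K)$, which gives (1). Under the colouring assumption, the right side of (1) is $2\chi(K)$. Now use $|d|=\theta d+2(-\theta d)_+$. ∎

**Lemma A.2.** *For a graph $G$ on $[\nu]$ and $x\in[0,M]^\nu$,*
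$$\sum_{\{i,j\}\text{ edge}}\min(x_i,x_j)-\sum_ix_i\ge-M\operatorname{ind}(G).$$

*Proof.* Let $U_\lambda=\{i:x_i>\lambda\}$, and let $e_\lambda$ be the number of edges inside $U_\lambda$. The left side equals $\int_0^M(e_\lambda-|U_\lambda|)\,d\lambda$. Removing one endpoint of each of these edges leaves an independent set, so $|U_\lambda|-e_\lambda\le\operatorname{ind}(G)$. ∎

## B Proof of the results for the lower bound

### B.1 Proof of Theorem 2.3

Let $|K|=n-m$, and let $w$ be the indicator vector of $[n]\setminus K$. Then
$$|\Psi(w)-D(K)|=\Big|\sum_{i\notin K}\big(|d_i-\ell_i(w)|-|d_i|\big)\Big|\le m^2.\tag{3}$$
This proves $\widehat D_m^-\le D_m^-$.

Next let $w^*$ minimise $\Psi$ on $\mathcal W$. Consider the $2n$ initial segments of $[n]$ in the $X$-order and in the $Y$-order. Let $\mathcal P$ be the set of $w\in[0,1]^n$ whose sum over each segment lies between the floor and the ceiling of the corresponding sum of $w^*$.

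The incidence matrix of a union of two laminar families is totally unimodular [12, Theorem 41.11], and the segments form two chains. So the polytope $\mathcal P$ has integer vertices. Since $w^*\in\mathcal P$, some vertex $w'$ satisfies $\sum_iw'_i|d_i|\ge\sum_iw_i^*|d_i|$.

This vertex has exactly $m$ ones, and $|\ell_i(w')-\ell_i(w^*)|\le2$ for all $i$. Hence $\Psi(w')\le\Psi(w^*)+2n$. By (3), $D_m^-\le\Psi(w^*)+2n+m^2$. ∎

### B.2 The construction for Proposition 2.4

Let $G$ have vertex set $[\nu]$ and edges $\{i_k,j_k\}$, with $i_k<j_k$ and $k\in[e]$. Put
$$L=2\nu,\qquad N=(e+1)L,\qquad T=N+L,$$
$$M=16e^2Nt,\qquad m=NM+et,\qquad g_0=2et,\qquad g_1=5NM.$$
For each edge, define $u_k=kL+2i_k-1$ and $v_k=kL+2j_k-1$. These numbers satisfy $u_1<v_1<\dots<u_e<v_e<N$. Let $V$ be the set of all of them.

**Blocks and arcs.** An *$(A,C)$-block* consists of an increasing run of $A$ red points and an increasing run of $C$ blue points, where every red point precedes every blue point. We place blocks along the diagonal, with the $j$th block inside the square $(j-\frac14,j+\frac14)^2$.

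An *arc* covering blocks $j,\dots,j'$ is a single point. A red arc is placed at $(j-\frac13,\,j'+\frac13)$, and a blue arc at $(j'+\frac13,\,j-\frac13)$. Arcs are moved by less than $1/100$ to remove ties. The coordinates give the following facts.

- Points in different blocks are incomparable under $\prec$.
- A red arc precedes the points of the blocks it covers, and a blue arc is preceded by the points of the blocks it covers. Arcs are incomparable with all other block points.
- A red arc precedes a blue arc exactly when they cover a common block.
- No blue point precedes a red point, so (2) applies.

Suppose an $(A,C)$-block is kept in full and is covered by $a$ kept red arcs and $b$ kept blue arcs. Then the displacements of its points are
$$a-b-C\ \text{ (red points)},\qquad a-b+A\ \text{ (blue points)}.\tag{4}$$

**Sites.** A *site* is a pair of consecutive blocks, called its *gate* and its *toll block*. There are $3T$ sites along the diagonal: first the left sites $1,\dots,T$, then the middle sites $1,\dots,T$, and then the right sites $1,\dots,T$. Arcs cover whole sites, as follows.

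| Arc | Colour | Copies | Sites covered |
|---|---|---|---|
| $F_s$, $s\in[N]$ | red | $M$ | middle $s,\dots,T$ and right $1,\dots,s$ |
| $F'_s$, $s\in[N]$ | blue | $M$ | middle $s+L,\dots,T$ and right $1,\dots,s$ |
| $H_v$, $v\in V$ | blue | $t$ | left $v,\dots,T$ and middle $1,\dots,v$ |
| ballast | both | $h$ of each colour | middle $1,\dots,T$ |

The arcs in the first three rows are called *active*. There are $2m$ of them, and each covers at least one middle site. Ballast arcs contribute equally to $a$ and $b$ in (4), so from now on $a$ and $b$ count only active arcs.

Let $z_s,z'_s,y_v$ be the numbers of kept copies of $F_s,F'_s,H_v$. Write $Z_s=\sum_{r\le s}z_r$ and $Z'_s=\sum_{r\le s}z'_r$, with both sums zero for $s\le0$.

**Gates.** A gate with *strength* $g$ and *target* $c$ is a $(2g,c)$-block if $c\ge0$, and a $(|c|,2g)$-block if $c<0$. We use the gates below. At all other sites $g=c=0$, so the gate is empty.

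| Site | $g$ | $c$ | Value of $a-b$ |
|---|---|---|---|
| right $s$, $s\in[N]$ | $g_1$ | $0$ | $\sum_{r\ge s}(z_r-z'_r)$ |
| left $v_k$, $k\in[e]$ | $g_1$ | $-kt$ | $-\sum_{v\le v_k}y_v$ |
| middle $s$, $s\in\mathcal S$ | $g_0$ | $\frac M2\min(s,L)$ | $Z_s-Z'_{s-L}-\sum_{v\ge s}y_v$ |

Here $\mathcal S=\{2,4,\dots,L-2\}\cup\{L,L+1,\dots,N\}$. Let $\Gamma$ be the total number of gate points and active arcs, and put $B=12\Gamma$.

**Tolls.** Each site has a toll $P$ for red arcs and a toll $Q$ for blue arcs. Both equal $B$, with three exceptions:

- $Q=B+M/2$ at every left site;
- $Q=(L+1)B$ at right site $1$;
- $P=B+(-1)^st$ at right site $s$, for $s\le L$.

The tolls that an active arc pays over all the sites it covers therefore add up to
$$\begin{aligned}
F_s:&\quad(T+1)B-t\,I(s\text{ odd},\ s<L),\\
F'_s:&\quad(T+1)B,\\
H_v:&\quad(T+1)B+(T-v+1)M/2.
\end{aligned}\tag{5}$$

The toll block of a site is a $(Q-g-(-c)_+,\ P-g-c_+)$-block. It has at least $10\Gamma$ points of each colour. Counting both blocks of the site, the numbers of blue and red points are
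$$(P-g,\ Q+g)\ \text{ if }c\ge0,\qquad(P+g,\ Q-g)\ \text{ if }c<0.\tag{6}$$

**Padding.** Finally, we append an increasing run of red *padding* points above and to the right of everything else. They are incomparable with all points, and affect neither $D(K)$ nor $\chi(K)$. Their number is chosen in Section B.5.

Let $n_0$ be the number of block points and active arcs. We have $N,T=O(\nu^3)$, $M=O(\nu^7t)$ and $\Gamma=O(\nu^{13}t)$, so $n_0=O(\nu^{16}t)$. Choose $C_0$ so that $10n_0\le C_0\nu^{16}t$. Then $m\le n_0\le h/10$.

### B.3 Only active arcs are deleted

**Lemma B.1.** *If $|K|\ge n-m$, only gate points contribute to $E(K)$. Every $K$ that minimises $D(K)$ subject to $|K|=n-m$ omits only active arcs.*

*Proof.* Deleting at most $m$ points changes each displacement by at most $m$.

By (4), a red point of a toll block has $d_i\le2m-10\Gamma\le-m$. A red arc is preceded only by red arcs, of which there are at most $h+2m$. It precedes all $h$ blue ballast arcs and at least $10\Gamma$ block points. So it also has $d_i\le-m$. In the same way, blue arcs and blue points of toll blocks have $d_i\ge m$. This proves the first statement.

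By (4), a gate point has $|d_i|\le\Gamma$, and hence $|d_i(K)|\le2\Gamma$. There are at most $\Gamma$ gate points. So, among sets of size at least $n-m$, adding or removing one point changes $E$ by at most $3\Gamma$.

Define the *degree* of a point as the number of points of the opposite colour that are comparable with it in the full configuration. The sum $\sum g$ of all gate strengths satisfies $t+\sum g\le 2m+\sum g\le\Gamma$. By (5) and (6), we obtain these bounds:

- an active arc has degree at least $h+(T+1)B-\Gamma$;
- a ballast arc has degree at most $h+TB+\Gamma$;
- a block point has degree at most $h+(L+1)B+\Gamma\le h+TB+\Gamma$;
- a padding point has degree $0$.

Suppose $|K|=n-m$ and $K$ omits a point that is not an active arc. Restore that point, and then delete a kept active arc. One exists because there are $2m$ active arcs. The change in $\chi$ is at most
$$(h+TB+\Gamma)-\{h+(T+1)B-\Gamma-m\}\le3\Gamma-B=-9\Gamma.$$
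The change in $E$ is at most $6\Gamma$. By (2), $D(K)$ strictly decreases. ∎

### B.4 The value of the lower bound

**Lemma B.2.** *There is a number $J_*$, computable in polynomial time and independent of the padding, such that*
$$\big|D_m^--2J_*+2tM\operatorname{ind}(G)\big|\le tM/2.$$
*Moreover, some $K_0$ that omits exactly $m$ active arcs, and nothing else, has $E(K_0)=0$.*

*Proof.* By Lemma B.1, we may restrict attention to sets $K$ that omit $m$ active arcs and nothing else. Such a set keeps $m$ active arcs.

**Step 1: a formula for $D(K)$.** Consider a site with $c\ge0$. By (6), its points form $(P-g)a+(Q+g)b$ red–blue pairs with active arcs. By (4), its gate contributes
$$2g(a-b-c)_++c\,(b-a-2g)_+$$
to $E(K)$. Since $2u_+=|u|+u$, the total of these two quantities is
$$Pa+Qb+g|a-b-c|-g|c|+\xi,\tag{7}$$
where $\xi=c(b-a-2g)_+$. For $c<0$, the same calculation gives (7) with $\xi=|c|(a-b-2g)_+$.

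It remains to count the other red–blue pairs.

- Every $F_s$ meets every $F'_r$, which gives $Z_NZ'_N$ pairs.
- $F_s$ meets $H_v$ exactly when $s\le v$, which gives $\sum_vy_vZ_v$ pairs.
- Each kept active arc forms $h$ pairs with ballast arcs, which gives $mh$ pairs.
- All remaining pairs involve no active arc, so their number does not depend on $K$.

Write $x_i=z_{2i-1}$ for $i\in[\nu]$. Summing (7) over the sites and using (5), we obtain
$$\tfrac12D(K)=J_0+J(K)+\sum_{\text{sites}}\xi,\tag{8}$$
where $J_0$ is an explicit constant and
$$J(K)=Z_NZ'_N+\sum_{v\in V}y_v\Big\{Z_v+\frac{(T-v+1)M}2\Big\}-t\sum_{i=1}^\nu x_i+\sum_{\text{sites}}g|a-b-c|.$$
Put $J_1=(NM/2)^2+etTM/2$ and $J_*=J_0+J_1$.

**Step 2: a lower bound for every $K$.** Let $\Delta_1$ be the sum of $|a-b-c|$ over the left and right gates. These gates contribute $g_1\Delta_1$ to $J(K)$. Taking differences of the expressions in the table of gates gives
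$$|Z_s-Z'_s|\le\Delta_1\ \ (s\le N),\qquad\Big|\sum_vy_v-et\Big|\le\Delta_1,\qquad\sum_k|y_{u_k}+y_{v_k}-t|\le2\Delta_1.\tag{9}$$
We also have $Z_N+Z'_N+\sum_vy_v=NM+et$. So $Z_N$ and $Z'_N$ are both within $\Delta_1$ of $NM/2$. As both lie in $[0,NM]$,
$$Z_NZ'_N\ge(NM/2)^2-2NM\Delta_1.\tag{10}$$

For $s\in\mathcal S$, define
$$\eta_s=Z_s-Z_{s-L}-\tfrac M2\min(s,L),\qquad\Delta_0=\sum_{s\in\mathcal S}|\eta_s|.$$
By (9) and $\sum_vy_v\le2et$, the middle gates contribute at least
$$g_0(\Delta_0-N\Delta_1-2Net).\tag{11}$$

Let $v=kL+2i-1\in V$, and set $\eta_0=0$. Telescoping gives
$$Z_v=\frac{(v-1)M}2+x_i+\eta_{2i-2}+\sum_{j=1}^k\eta_{jL+2i-1}.\tag{12}$$
So the bracket multiplying $y_v$ in $J(K)$ is at least $TM/2+x_i-\Delta_0$. Grouping the terms by edges and using (9), the sum over $V$ is at least
$$\frac{etTM}2+t\sum_k\min(x_{i_k},x_{j_k})-(T+2)M\Delta_1-2et\Delta_0.\tag{13}$$

Adding (10), (11), (13) and the remaining terms, and applying Lemma A.2, gives
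$$\begin{aligned}J(K)\ge{}&J_1-tM\operatorname{ind}(G)-2g_0Net+(g_0-2et)\Delta_0\\&+\{g_1-2NM-(T+2)M-g_0N\}\Delta_1.\end{aligned}$$
The coefficient of $\Delta_0$ is zero. The coefficient of $\Delta_1$ is nonnegative, because $T+2\le2N$ and $g_0N\le NM$. Also $2g_0Net=tM/4$. Since every $\xi\ge0$, equation (8) yields
$$\tfrac12D(K)\ge J_*-tM\operatorname{ind}(G)-tM/4.$$

**Step 3: a set that nearly attains this bound.** Let $U$ be a largest independent set. For $i\in[\nu]$, put
$$z_{2i-1}=M\,I(i\in U),\qquad z_{2i}=M-z_{2i-1}.$$
Extend $z$ with period $L$, and set $z'=z$.

Each edge has an endpoint outside $U$. Keep all $t$ copies of whichever of $H_{u_k},H_{v_k}$ corresponds to one such endpoint, and no copies of the other. This keeps $NM+et=m$ active arcs. Call the resulting set $K_0$.

Every left and right gate has $a-b=c$, and every $\eta_s$ is zero. Every middle gate has $-et\le a-b-c\le0$. By (4), no gate point has a displacement of the wrong sign. So $E(K_0)=0$ and every $\xi$ vanishes.

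By (12), the bracket in $J(K_0)$ equals $TM/2$ for each kept $H_v$. Hence
$$J(K_0)\le J_1-tM|U|+g_0Net=J_1-tM\operatorname{ind}(G)+tM/8.$$
Together with (8) and Step 2, this proves the lemma. ∎

### B.5 Proof of Proposition 2.4

Put $\Theta=2J_*-(2q-1)tM$. By Lemma B.2,
$$\operatorname{ind}(G)\ge q\ \Longrightarrow\ D_m^-\le\Theta-tM/2,\qquad\operatorname{ind}(G)<q\ \Longrightarrow\ D_m^-\ge\Theta+tM/2.\tag{14}$$
In both cases, $|\Theta-D_m^-|\le2\nu tM\le n_0^2\le h^2/100$.

An optimal set keeps all ballast arcs, so $D_m^-\ge2h^2$ by (2). The footrule of $k$ points is at most $k^2/2$, so $D_m^-\le(2h+n_0)^2/2$. It follows that $1.99h^2\le\Theta\le2.22h^2$.

Let $n=\lceil\sqrt{3\Theta}\,\rceil$. Then $2h+n_0\le n\le3h$, so we can choose the padding to make the total number of points equal to $n$. With this choice,
$$0\le n^2/3-\Theta\le2n/3\le2h\le2t^2.$$
Since $N\ge8$, we have $tM/2\ge64t^2$. Thus (14) gives both implications in the proposition.

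Finally, restoring the $m$ arcs omitted from $K_0$ adds at least $mh$ red–blue pairs. Using (2) and $E(K_0)=0$,
$$D_m^+\ge D([n])\ge2\chi(K_0)+2mh=D(K_0)+2mh\ge\Theta-2\nu tM+2mh.$$
We have $mh\ge NMt\ge2\nu tM$ and $mh\ge2h$. Hence $D_m^+\ge\Theta+2h\ge n^2/3$. ∎

### B.6 Proof of Theorem 2.5

Deciding whether $\operatorname{ind}(G)\ge q$ is NP-complete [8]. By decreasing $\kappa$ and $\varepsilon$ slightly, we may assume that $\kappa$ is rational.

Let $\omega=C_0\nu^{16}$. For a large constant integer $k$, set
$$h=\omega^k,\qquad t=\lfloor h^\kappa/\omega\rfloor.$$
Then $\omega t\le h^\kappa\le h$ and $t^2\ge h^{2\kappa-2/k}/4$. Since $\kappa>1/2$ and $h\ge2^k$, we can fix $k$ so that $t^2>\max\{h,(3h)^{2\kappa-\varepsilon}\}$.

Proposition 2.4 now produces, in time polynomial in $\nu$, an input with
$$m\le n^\kappa,\qquad t^2>n^{2\kappa-\varepsilon}.\tag{15}$$
An approximation of $D_m^-$ within $n^{2\kappa-\varepsilon}$ is below $n^2/3$ exactly when $\operatorname{ind}(G)\ge q$. ∎

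## C Proof of the result for the upper bound

*Proof of Theorem 2.6.* Fix $r$, and write $\delta=2r-m$ and $\theta_i=\theta_i^{(r)}$. We first show that
$$\max_{|K|=n-m}\sum_{i\in K}|d_i(K)+\delta|=\max_{|K|=n-m}\sum_{i\in K}\theta_i\{d_i(K)+\delta\}.\tag{16}$$
The left side is clearly at least the right side. For the converse, choose $K$ and signs $\varphi_i$ that maximise $\sum_{i\in K}\varphi_i\{d_i(K)+\delta\}$. Among all maximisers, choose one with the largest value of $\sum_{i\in K}\varphi_id_i$.

Suppose $i\in K$ has $\varphi_i=1$ and precedes some $j\notin K$. Replace $i$ by $j$, and give $j$ the sign $1$. Every point that precedes $i$ also precedes $j$, and every point preceded by $j$ is also preceded by $i$. By (1), the first sum does not decrease. The second sum increases, because $d_j>d_i$. This contradicts the choice of $K$.

So a point with $\varphi_i=1$ precedes no deleted point, and therefore $d_i(K)\le d_i$. Optimality of its sign then gives $0\le d_i(K)+\delta\le d_i+\delta$. By symmetry, a point with $\varphi_i=-1$ satisfies $d_i+\delta\le d_i(K)+\delta\le0$. In both cases $\theta_i\{d_i(K)+\delta\}=|d_i(K)+\delta|$, which proves (16).

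Now let $w$ be the indicator vector of $[n]\setminus K$. Then
$$\sum_{i\in K}\theta_i\{d_i(K)+\delta\}=A_r(w)+\sum_{i\notin K}\theta_i\ell_i(w),$$
and the last sum has absolute value at most $m^2$. The affine function $A_r$ attains its maximum on $\mathcal W$ at an indicator vector. So the two sides of (16) are within $m^2$ of $\max_{\mathcal W}A_r$. Proposition 2.2 completes the proof. ∎

## D Proof of the results for $p$-values

### D.1 Proof of Theorem 3.1

(i) By Theorems 2.3 and 2.6, replacing $D_m^\pm$ with $\widehat D_m^\pm$ decreases the numerator in the definition of $p_m$ by between $0$ and $2m^2+2n$. The function $z\mapsto2\Phi(-z)$ is decreasing and has Lipschitz constant $\sqrt{2/\pi}$. The claim follows from $2\sqrt{2/\pi}\sqrt{45/2}<8$.

(ii) Consider the inputs of Proposition 2.4. If $\operatorname{ind}(G)\ge q$, then $D_m^-\le n^2/3\le D_m^+$, so $p_m=1$. Otherwise, the inequality $2\Phi(-z)\le e^{-z^2/2}$ for $z\ge0$ gives
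$$p_m\le\exp\{-45t^4/(4n^3)\}.\tag{17}$$
Applying (15) with $\varepsilon/2$ in place of $\varepsilon$ proves the hardness statement.

For the second statement, note that $p_m=1$ implies $\widehat p_m=1$. Conversely, if $\widehat p_m=1$, then
$$p_m\ge2\Phi(-4n^{2\kappa}/\sigma_n)\ge\exp(-Cn^{4\kappa-3})$$
for an absolute constant $C$. So it suffices to check whether $n^2/3\in[\widehat D_m^-,\widehat D_m^+]$.

(iii) Under the Exponential Time Hypothesis, $\operatorname{ind}(G)\ge q$ cannot be decided in time $2^{o(\nu)}$ [7]. Take
$$t=2^{\lceil\sqrt\nu\rceil},\qquad h=\lfloor(t/\nu)^{4/3}\rfloor.$$
For large $\nu$, Proposition 2.4 applies and gives $\log n=\Theta(\sqrt\nu)$. It also gives
$$m\le C_0\nu^{17}n^{3/4}\le n^{3/4}(\log n)^{35}.$$
Since $n^3\le27(t/\nu)^4$, inequality (17) shows that $p_m\le\exp(-\nu^4/3)$ when $\operatorname{ind}(G)<q$. In the other case $p_m=1$. A polynomial-time approximation of $p_m$ within $1/3$ would therefore decide whether $\operatorname{ind}(G)\ge q$ in time $2^{O(\sqrt\nu)}$. ∎

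### D.2 Proof of Corollary 3.2

We may assume that $\varepsilon<1/2$. Use the inputs of Section B.6 with $\kappa=1$ and with $\varepsilon/2$ in place of $\varepsilon$, so that $t^2>n^{2-\varepsilon/2}$. By increasing $k$, we may assume that $n$ exceeds any given constant.

If $\operatorname{ind}(G)\ge q$, then $p_m=1$, so $m_\alpha^*\le m$.

Otherwise, let $j=\lfloor t^2/(4n)\rfloor$. Since $t\le h$ and $m\le h/10$, we have $m+j<n$. Deleting one point lowers the footrule by at most $2n$, so
$$D_{m+j}^-\ge D_m^--2nj\ge n^2/3+t^2/2.$$
For large $n$, this gives $p_{m+j}\le\alpha$ and $j>2n^{1-\varepsilon}$. As $p_m$ is nondecreasing in $m$, we obtain $m_\alpha^*>m+2n^{1-\varepsilon}$. An approximation within $n^{1-\varepsilon}$ separates the two cases. ∎
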